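# A Depth Separation for Repeated Fine-tuning with Linear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained network is often fine-tuned many times in succession, each time with a new output layer and a small training set. We ask whether the benefit of pretraining survives this process. We study linear networks trained by gradient flow on a stream of regression tasks whose teachers span an unknown $k$-dimensional subspace of $\mathbb R^d$, and find that the answer changes at depth three. With three or more layers and any input covariance, $k+O(1)$ examples per task preserve a sufficiently good representation forever. They also repair it: with high probability, the test errors of infinitely many tasks have a finite sum. With two layers, even $d/2$ examples per task can erase an arbitrarily strong pretraining. In the limit of large weights we determine the exact sample threshold for two layers, which does not depend on the pretraining. For deeper networks we give a measure that combines pretraining, covariance and depth, and locates the threshold from both sides. Without any pretraining, and with isotropic inputs, three layers learn the subspace from $k+2$ examples per task, while two layers need exactly $2k+1$.

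## 1 Introduction

Fine-tuning fits a large model to a few examples by updating all of its weights. Part of the update reflects the task, and the rest reflects the particular examples. If the tuned model is the starting point for another task, both parts are passed on. After many tasks, the representation might improve because the tasks have something in common. It might also be overwritten by accumulated overfitting.

Shachaf, Brutzkus and Globerson [1] analyzed a single round of fine-tuning with linear teachers. They showed that its success depends on the relation between source and target, on the covariance of the inputs, and on depth. Their bounds are one-sided, and in their single-source setting depth only rescales the pretrained predictor. Here we study how the same three factors determine the long-run outcome of fine-tuning.

The procedure we analyze has no replay, regularization, validation split or rank constraint. For each new task we set the last layer to zero, train all layers until the training loss vanishes, and keep the lower layers. We obtain three results.

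First, depth decides whether pretraining lasts. From depth three on, a sufficiently good representation is permanent and the total test error over all future tasks is finite (Theorem 6.1). This holds at every weight scale and for every Gaussian input distribution. It needs $k+O(1)$ examples per task, and even a learner who knows the subspace needs $k$. At depth two, on a suitable input distribution, every aligned pretraining is erased unless the tasks have more than $d/2$ examples (Corollary 6.2).

Second, for large weights and aligned pretraining we identify the quantity that governs sample complexity. Suppose pretraining has multiplied the squared singular values of each layer by $m_1,\dots,m_k$ along the task subspace. Let $\sigma^2$ be the relative variance of the inputs in that subspace. In high dimension, the critical number of examples per task is
$$\sigma^{-2}\sum_{j=1}^k m_j^{\,2-L}\ \pm\ (k+1),$$
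where $L$ is the depth (Theorems 5.1 and 6.3). At $L=2$ the pretraining drops out of this expression.

Third, repeated fine-tuning can learn the representation with no pretraining, and depth three does so within two examples of the information-theoretic limit (Theorem 6.4).

The reason for the change at depth three is as follows. Increasing a useful eigenvalue from $m$ to $m+dm$ leaks an amount proportional to $dm/m^{L-1}$ into the irrelevant directions. The total leak is finite exactly when $L\ge3$.

## 2 Related work

A single round of fine-tuning has been analyzed for fully connected linear networks [1, 2, 3] and for diagonal networks [4, 5, 6]. In particular, [2] shows that one round can distort pretrained features. We study how such distortions accumulate. Repeated resets of the last layer were observed to improve transfer in [7].

Shared linear representations can be learned by dedicated estimators [8]. For halfspaces, [9] shows that $k+2$ examples per task suffice statistically. The closest results on gradient methods concern meta-learning algorithms on two-layer linear networks. Reptile is analyzed in [10] for $k=1$ with population losses. MAML and ANIL are analyzed in [11] at width exactly $k$, from an initialization correlated with the subspace. First-order ANIL is analyzed in [12] at larger widths, with infinitely many tasks per update and isotropic teachers. Our procedure has no outer loop and sees one finite task at a time. We allow full width, any depth and any teacher covariance.

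Differences between depth two and depth three are known for incremental learning from small initialization [13, 14]. Our limiting dynamics resemble multi-task feature learning [15] and iteratively reweighted least squares [16], whose connection to deep linear networks is discussed in [17]. The threshold near $2k$ parallels the phase transition of nuclear norm minimization for very rectangular matrices [18].

The proofs use balancedness [19], linearization at large scale [20], the ODE method [21], and integration by parts in the manner of Stein and Haff [22].

## 3 Preliminaries and settings

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. $P_U$ and $P_\perp$ are the orthogonal projections onto a subspace $U$ and onto its complement. $C_0$ is a sufficiently large absolute constant.

**Assumption 3.1 (Tasks).** Task $t=1,2,\dots$ has a teacher $\theta_t$, a data matrix $X_t\in\mathbb R^{n\times d}$, and labels $X_t\theta_t$. The rows of the data matrices are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The teachers are i.i.d., independent of the data, and satisfy $\theta^\top\Sigma\theta\le1$. The range $U$ of $\Pi=\mathbb E\,\theta\theta^\top$ has dimension $k\ge1$. Finally, $n\ge k$ and $d\ge n+4k+C_0$.

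If the teachers have a density on $U$, fewer than $k$ examples do not determine a teacher even when $U$ is known. So in general $n\ge k$ is necessary for any method to reach zero risk.

A network of depth $L\ge2$ computes $x\mapsto x^\top\beta$, where
$$\beta=W_1\cdots W_{L-1}a,\qquad W_l\in\mathbb R^{d\times d},\quad a\in\mathbb R^d .$$
We call $a$ the head and the matrices $W_l$ the body.

In round $t$ we set $a=0$ and run gradient flow on $\frac12\|X_t\beta-X_t\theta_t\|^2$, over all layers, to convergence. The flow almost surely reaches zero loss (Appendix A.1). The body is passed on to round $t+1$. The resulting predictor $\beta_t$ has population risk
$$R_t=(\beta_t-\theta_t)^\top\Sigma(\beta_t-\theta_t).$$
The zero predictor has risk at most 1, and we write $\bar R_t=\min\{R_t,1\}$.

Let $M=W_1W_1^\top$, and let $M_t$ be its value after round $t$.

**Assumption 3.2 (Balanced pretraining).** The pretrained body satisfies $W_l^\top W_l=W_{l+1}W_{l+1}^\top$ for $l\le L-2$, and $M_0\succeq\gamma I$ for some $\gamma>0$.

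This holds after any pretraining by gradient flow from $W_l=\sqrt\gamma I$ with zero heads. The feature kernel of a balanced body is
$$K=(W_1\cdots W_{L-1})(W_1\cdots W_{L-1})^\top=M^{L-1}.$$

Assumptions 3.1 and 3.2 are in force throughout. The sharp thresholds use one more assumption, which Theorem 6.1 does not need.

**Assumption 3.3 (Aligned pretraining).** $\Sigma=\sigma^2P_U+P_\perp$, and $M_0=\gamma\,(M_U\oplus I)$ with respect to $U\oplus U^\perp$, for some $M_U\succeq I$.

This form results when the pretraining above uses the population losses of source teachers in $U$, since the gradients then never leave $U$. The choice $M_U=I$ means no pretraining.

## 4 Analyzing repeated fine-tuning with large weights

When $\gamma$ is large, one round changes the body only slightly, and the representation evolves over about $\gamma^L$ rounds. For a kernel $K$ and a random task $(\theta,X)$, define
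$$v=X^\top(XKX^\top)^{-1}X\theta,\qquad u=\mathbb E\|P_Uv\|^2,\qquad q=\frac{\mathbb E\|P_\perp v\|^2}{d-k}.$$
The vector $Kv$ is the minimum norm interpolant for the kernel $K$.

**Theorem 4.1.** Under Assumption 3.3, as $\gamma\to\infty$, the process $M_{\lfloor s\gamma^L\rfloor}/\gamma$ converges in probability, uniformly for bounded $s$, to a deterministic curve $M(s)=M_U(s)\oplus\mu(s)I$. The eigenvalues of $M_U(s)$ and $\mu(s)$ are nondecreasing. With $K=M(s)^{L-1}$,
$$\operatorname{tr}\big(M_U^{1-L}M_U'\big)=u,\qquad \mu^{1-L}\mu'=q. \tag{1}$$
Moreover, for $s>0$,
$$\rho(s):=\lim_{\gamma\to\infty}\mathbb E\,\bar R_{\lceil s\gamma^L\rceil}=\mathbb E\min\{(Kv-\theta)^\top\Sigma(Kv-\theta),\,1\}.$$

Equation (1) describes a race in which $u$ drives the useful directions and $q$ drives the irrelevant ones. The next theorem bounds their ratio independently of the weights and of the teachers. Define
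$$n_-=(n-k-1)\frac{d-k}{d-n},\qquad n_+=(n+k+1)\frac{d-k}{d-n-4k}.$$
As $d\to\infty$, these tend to $n-k-1$ and $n+k+1$.

**Theorem 4.2.** Let $\Sigma=\sigma^2P_U+P_\perp$. For every kernel $K=K_U\oplus\nu I\succ0$,
$$\sigma^2n_-\,q\ \le\ u\ \le\ \sigma^2n_+\,q .$$

To prove this, we integrate out the irrelevant coordinates, which leaves a matrix $t$-distribution. An exact integration by parts identity then relates $u$ to $q$. Both theorems are proved in Appendix A.

## 5 Analyzing repeated fine-tuning in two-layer networks

For two layers, the lower bound in Theorem 4.2 gives the exact threshold.

**Theorem 5.1.** Let $L=2$, and let Assumption 3.3 hold with any $M_U$. Put $h=k/\sigma^2$ and
$$n^*=k+1+\frac{h\,(d-k-1)}{h+d-k}.$$

1. If $n>n^*$, then $\rho(s)\to0$ as $s\to\infty$.
2. If $n<n^*$, then $\rho(s)\not\to0$.
3. If $\sigma^2n_+<1$, then $\liminf_{s\to\infty}\rho(s)\ge\mathbb E\,\theta^\top\Sigma\theta$, which is the risk of the zero predictor.

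The proof compares $\log\det M_U$ with $k\log\mu$, and is given in Appendix B.

The threshold does not involve $M_U$. A very large $M_U$ makes the risk on the first tasks arbitrarily small, but it cannot change the outcome. If the relevant directions have low variance, the network fits each training set partly through irrelevant ones. These then grow at a higher relative rate and eventually take over.

## 6 Analyzing repeated fine-tuning in deep linear networks

Our main result shows that a third layer makes a good representation permanent. It concerns the process itself, over an infinite horizon, with no limit in $\gamma$.

**Theorem 6.1.** Let $L\ge3$ and $n\ge k+C_0$, and let $\Sigma\succ0$ be arbitrary. For all $b_0,\gamma_0,\varepsilon>0$ there is an $m_0$ with the following property. If $\gamma\ge\gamma_0$ and the pretrained body satisfies
$$\operatorname{tr}(P_\perp M_0)\le b_0\gamma,\qquad \lambda_k(M_0)\ge m_0\gamma,$$
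then
$$\sup_{t\ge1}\mathbb E\,\bar R_t\le\varepsilon\qquad\text{and}\qquad \Pr\Big[\sum_{t=1}^\infty R_t<\infty\Big]\ge1-\varepsilon .$$

The constant $m_0$ depends on $L$, $n$ and the distributions, but not on $\gamma$. The pretrained features need not be exact: the top eigenspace of $M_0$ may differ from $U$, and the other eigenvalues may be unequal. A frozen body would incur the same positive expected error on every task. Fine-tuning removes that error.

The proof, in Appendix C.1, splits the residual of each round into a fast part and a slow part. The fast part is fitted by the top $k$ features and leaks weight out of $U$. The slow part is caused by misalignment, and fitting it turns the features back toward $U$. We combine the two effects in a nonnegative supermartingale. Gaussianity is used only to bound moments of extreme singular values.

### 6.1 How much does depth help?

**Corollary 6.2.** Let $k\le d/20$ and $k+C_0\le n\le d/2$. Let Assumption 3.3 hold with $\sigma^2=1/(3d)$, and let $\theta^\top\Sigma\theta=1$ almost surely.

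1. For $L\ge3$ and $\varepsilon>0$ there is an $m_0$ such that $\sup_t\mathbb E\,\bar R_t\le\varepsilon$ for all $M_U\succeq m_0I$ and all $\gamma\ge1$.
2. For $L=2$ and every $M_U$, we have $\rho(s)\to1$.

The first part is Theorem 6.1 with $b_0=d$. The second follows from Theorem 5.1, because $n_+\le2d$. Thus the number of examples per task needed to retain pretraining is $k+O(1)$ at depth three and $\Omega(d)$ at depth two, although both networks express the same functions.

### 6.2 How much pretraining is enough?

Under Assumption 3.3, define
$$V=\sigma^{-2}\operatorname{tr}M_U^{\,2-L}.$$
Up to the factor $\sigma^{-2}$, this is a soft count of the target directions that pretraining has not amplified.

**Theorem 6.3.** Let $L\ge3$ and let Assumption 3.3 hold.

1. If $V<n_-$, then $\rho(s)\to0$. If also $n\ge k+C_0$, then $\Pr[\sum_tR_t<\infty]\to1$ as $\gamma\to\infty$.
2. If $V>n_+$, then $\lambda_k(M_U(s))/\mu(s)\to0$, and $\liminf_{s\to\infty}\rho(s)\ge\sigma^2\lambda_k(\Pi)>0$.

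Pretraining therefore has a tipping point. On one side, fine-tuning completes the representation. On the other, it erases at least one relevant direction. When $k\ll n\ll d$, the two conditions match to first order.

### 6.3 Fine-tuning without pretraining

For isotropic inputs and no pretraining we have $V=k$. For $n\le2k$ this lies between the two conditions of Theorem 6.3, and a finer use of the identity behind Theorem 4.2 is needed.

**Theorem 6.4.** Let $\Sigma=I$, $M_0=\gamma I$ and $d\ge8k^2$.

1. For $L=2$, $\rho(s)\to0$ if and only if $n\ge2k+1$.
2. For $L\ge3$, $\rho(s)\to0$ whenever $n\ge k+2$. If $n\ge k+C_0$, then $\Pr[\sum_tR_t<\infty]\to1$ as $\gamma\to\infty$.

The network is not told $k$ and stores no past data. The thresholds do not depend on the conditioning of $\Pi$. Theorems 6.3 and 6.4 are proved in Appendices C.2 and C.3.

## 7 Discussion

Repeated fine-tuning strengthens whichever features were used to fit past training sets. In a two-layer network this eventually overrides the pretraining. In a deeper network the irrelevant features can receive only a bounded total reinforcement while the relevant ones grow, so a sufficient head start is permanent.

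The analysis is limited to linear networks, noiseless labels and balanced bodies. We do not give explicit values of $C_0$ and $m_0$, or bound how large $\gamma$ must be in the limit statements. The sharp thresholds and all negative results assume exact alignment and take $\gamma\to\infty$ before $s\to\infty$. This matters for Theorem 6.3(1). When $\sigma^2n<k$ and the pretraining is weak, a heuristic linearization suggests that the aligned trajectory is unstable to rotations, so the required $\gamma$ may be very large. Theorem 6.1 is not affected.

It would be interesting to know whether a similar depth threshold exists for ReLU networks, and whether early stopping preserves our results under label noise.

## References

[1] G. Shachaf, A. Brutzkus, A. Globerson. A theoretical analysis of fine-tuning with linear teachers. NeurIPS, 2021.

[2] A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. ICLR, 2022.

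[3] J. Tahir, S. Ganguli, G. Rotskoff. Features are fate: a theory of transfer learning in high-dimensional regression. ICML, 2025.

[4] S. Lippl, J. Lindsey. Inductive biases of multi-task learning and finetuning: multiple regimes of feature reuse. arXiv:2310.02396.

[5] N. Anguita et al. A theory of how pretraining shapes inductive bias in fine-tuning. ICML, 2026.

[6] A. Declèves, E. Boursier, N. Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.

[7] L. Frati, N. Traft, J. Clune, N. Cheney. Reset it and forget it: relearning last-layer weights improves continual and transfer learning. arXiv:2310.07996.

[8] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[9] M. Aliakbarpour et al. Metalearning with very few samples per task. arXiv:2312.13978.

[10] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

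[11] L. Collins, A. Mokhtari, S. Oh, S. Shakkottai. MAML and ANIL provably learn representations. ICML, 2022.

[12] O. Yüksel, E. Boursier, N. Flammarion. First-order ANIL provably learns representations despite overparametrization. ICLR, 2024.

[13] D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: how incremental learning drives generalization. ICLR, 2020.

[14] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

[15] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. Machine Learning, 2008.

[16] I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. Comm. Pure Appl. Math., 2010.

[17] A. Radhakrishnan, M. Belkin, D. Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. PNAS, 2025.

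[18] D. Donoho, M. Gavish, A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. PNAS, 2013.

[19] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[20] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[21] M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.

[22] L. Haff. An identity for the Wishart distribution with applications. J. Multivariate Anal., 1979.

[23] R. Muirhead. Aspects of Multivariate Statistical Theory. Wiley, 1982.

[24] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal., 1970.

## Appendix A. Proofs for large weights

### A.1 The dynamics of one round

Dividing all weights by $\sqrt\gamma$ and the teacher by $\gamma^{L/2}$ changes only the speed of the flow. We therefore assume that $M\succeq I$ and that the teacher is $\vartheta=\sqrt\eta\,\theta$, where $\eta=\gamma^{-L}$. The risk in the original units is $(\beta-\vartheta)^\top\Sigma(\beta-\vartheta)/\eta$.

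Let $\tau$ be the time within a round, with derivatives denoted by dots. Put $y=X\vartheta$, $r=y-X\beta$ and $g=X^\top r$. Gradient flow preserves balancedness [19], so $(W_1\cdots W_l)(W_1\cdots W_l)^\top=M^l$. The chain rule gives
$$\dot M=g\beta^\top+\beta g^\top,\qquad \dot\beta=\Theta g,\qquad \Theta=K+\sum_{l=1}^{L-1}(\beta^\top M^{-l}\beta)\,M^{l-1}. \tag{2}$$

The matrix $D=W_{L-1}^\top W_{L-1}$ has the same spectrum as $M$, and $\dot D=\dot aa^\top+a\dot a^\top$. The product $B=W_1\cdots W_{L-1}$ satisfies $MB=BD$ and $B^\top B=D^{L-1}$. Hence, for any function $f$,
$$D(\tau)=D(0)+aa^\top,\qquad a^\top f(D)\,a=\beta^\top f(M)K^{-1}\beta . \tag{3}$$
In particular, no eigenvalue of $M$ falls below its value at the start of the round, and $\Theta\succeq I$.

Let $\xi=\max\{1,\|X\|,\lambda_{\min}(XX^\top)^{-1/2}\}$. We write $F\lesssim G$ or $F=O(G)$ if $\|F\|\le C\xi^pG$. Here $p$ is an absolute exponent, and $C$ does not depend on $\eta$, on the task, or on the weights in the range being considered. We always have $\eta$ bounded above.

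For $i\ge j$, the least singular value of an $i\times j$ standard Gaussian matrix has finite negative moments of all orders below $i-j+1$. We take $C_0$ large enough that every power of $\xi$ used below is integrable.

Since $\dot r=-X\Theta X^\top r$, we have $\|r(\tau)\|\le e^{-\tau/\xi^2}\|y\|$. Also $\frac{d}{d\tau}\|a\|^2=2r^\top(y-r)\le2\|r\|\|y\|$. Therefore
$$\|y\|,\quad\int_0^\infty\|r\|\,d\tau,\quad\sup_\tau\|a\|\ \lesssim\ \sqrt\eta . \tag{4}$$
By (3) the weights stay bounded. Their derivatives are thus integrable, and the round converges to zero loss. We write $M_+$ for the final value of $M$.

### A.2 Proof of Theorem 4.1

Fix $\bar m$ and suppose that a round starts from $I\preceq M\preceq\bar mI$. With $K$ fixed at its initial value and $G=XKX^\top$, define
$$v(\tau)=X^\top G^{-1}(I-e^{-\tau G})X\theta,\qquad \Phi(M,\theta,X)=\int_0^\infty(\dot vv^\top K+Kv\dot v^\top)\,d\tau .$$
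Note that $v(\infty)=v$.

**One round.** As long as $\|M(\tau)-M\|\le1$, equations (2)–(4) give
$$\|\beta\|\lesssim\sqrt\eta,\qquad \|M(\tau)-M\|\lesssim\eta,\qquad \|\Theta-K\|\lesssim\eta .$$
These bounds therefore hold throughout the round if $C\xi^p\eta\le1$, for suitable $C$ and $p$. Call such a round small.

Let $r_0=e^{-\tau G}y$. Then
$$\tfrac{d}{d\tau}(r-r_0)=-G(r-r_0)-X(\Theta-K)X^\top r .$$
Since $G\succeq\xi^{-2}I$, in a small round $\int\|r-r_0\|\lesssim\eta^{3/2}$. As $X^\top r_0=\sqrt\eta\,\dot v$, substitution into (2) yields
$$\beta(\tau)=\sqrt\eta\,Kv(\tau)+O(\eta^{3/2}),\qquad M_+=M+\eta\,\Phi+O(\eta^2). \tag{5}$$
We have $\|\Phi\|\lesssim1$. The same comparison, applied to two fixed kernels, shows that $\Phi$ is Lipschitz in $M$ with constant $\lesssim1$. These two bounds hold on any compact set of positive definite matrices, so $\bar\Phi(M)=\mathbb E\,\Phi$ is locally Lipschitz.

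**The limit equation.** Let $M'=\bar\Phi(M)$ with $M(0)=M_U\oplus I$. If $F$ is symmetric and commutes with $M$, then $KF$ is symmetric, and
$$\operatorname{tr}(F\Phi)=\int_0^\infty2\,v(\tau)^\top KF\dot v(\tau)\,d\tau=v^\top KFv . \tag{6}$$
Taking $F$ to be the projection onto an eigenvector shows that eigenvalues are nondecreasing. Taking $F=I$ gives
$$(\operatorname{tr}M)'=\mathbb E\,v^\top Kv=\mathbb E\,\theta^\top v\le\mathbb E\|\theta\|^2, \tag{7}$$
because $X^\top G^{-1}X\preceq K^{-1}\preceq I$. So the solution exists for all $s$.

The field $\bar\Phi$ is equivariant under orthogonal maps that fix $U$ pointwise. By uniqueness, the solution keeps the form $M_U(s)\oplus\mu(s)I$. Equation (1) is (6) with $F=P_UK^{-1}$ and $F=P_\perp K^{-1}$.

**Convergence.** Fix a horizon $s_1$ and take $\bar m>\sup_{s\le s_1}\|M(s)\|+1$. By Markov's inequality for $\xi^{2p}$, the probability that some round up to $\lceil s_1/\eta\rceil$ is not small is at most $C\eta$. Until such a round occurs or $\|M_t\|$ exceeds $\bar m$, equation (5) gives
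$$M_t=M_0+\eta\sum_{i<t}\bar\Phi(M_i)+\eta\sum_{i<t}\big(\Phi(M_i,\theta_{i+1},X_{i+1})-\bar\Phi(M_i)\big)+E_t,$$
with $\mathbb E\sup_t\|E_t\|\le C\eta$. By Doob's inequality, the martingale term has expected supremum at most $C\sqrt\eta$. Gronwall's inequality now gives uniform convergence in probability, and shows that $\bar m$ is exceeded with vanishing probability. The formula for $\rho$ follows from the first part of (5) and bounded convergence. ∎

### A.3 Proof of Theorem 4.2

Write $X=[\sigma Z_1,Z_2]$, where $Z_1$ and $Z_2$ are standard Gaussian with $k$ and $d-k$ columns. Put
$$\Omega=Z_2Z_2^\top,\qquad Y=\Omega^{-1/2}Z_1,\qquad S=Y^\top Y .$$
Given $\Omega$, the density of $Y$ is proportional to $(\det\Omega)^{k/2}e^{-\operatorname{tr}(\Omega YY^\top)/2}$. Integrating against the Wishart density of $\Omega$ shows that $Y$ has density proportional to $\det(I+YY^\top)^{-d/2}$. Also $\mathbb E\operatorname{tr}S=k\,\mathbb E\operatorname{tr}\Omega^{-1}<\infty$.

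Let $H=\sigma^2K_U$ and $z=\sigma\theta\in\mathbb R^k$, so that $\|z\|\le1$. Define
$$T=(YHY^\top+\nu I)^{-1},\quad A=Y^\top TY,\quad N=I-HA,$$
$$\alpha=TYz,\qquad w=Y^\top\alpha=Az,\qquad e=Nz .$$
Direct calculation gives
$$A=(H+\nu S^{-1})^{-1},\quad N=\nu S^{-1}A,\quad TY=YS^{-1}A,\quad Ye=\nu\alpha,\quad\|\alpha\|^2=w^\top S^{-1}w. \tag{8}$$
In particular, $0\le\operatorname{tr}N\le k$ and $\nu A\preceq S$.

Since $G=\Omega^{1/2}T^{-1}\Omega^{1/2}$, we have $P_Uv=\sigma w$ and $\|P_\perp v\|=\|\alpha\|$. Therefore
$$u=\sigma^2\,\mathbb E\|w\|^2,\qquad(d-k)\,q=\mathbb E\|\alpha\|^2,\qquad(Kv-\theta)^\top\Sigma(Kv-\theta)=e^\top(I+S)\,e. \tag{9}$$

**Lemma A.1.** For every fixed $z$,
$$(d-n)\,\mathbb E\|w\|^2=\mathbb E\big[(n-k-1+2\operatorname{tr}N)\|\alpha\|^2+2\nu\,\alpha^\top T\alpha+\mathcal E\big], \tag{10}$$
where $0\le\mathcal E\le2k\|w\|^2+2\|\alpha\|^2\operatorname{tr}S$. In addition,
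$$(d-n-k-3)\,\mathbb E\big[\|\alpha\|^2\operatorname{tr}S\big]\le(nk+2)\,\mathbb E\|\alpha\|^2 . \tag{11}$$

*Proof.* Let $J=I+YY^\top$. The gradient of the log density of $Y$ is $-d\,J^{-1}Y$. For a smooth field $\Xi$ on $\mathbb R^{n\times k}$, integration by parts gives
$$\mathbb E\operatorname{div}(J\Xi)=d\;\mathbb E\langle Y,\Xi\rangle. \tag{12}$$
We use $\Xi=\alpha w^\top$ and $\Xi=\|\alpha\|^2Y$. The matrices $T$, $TY$ and $A$ are smooth and bounded functions of $Y$. So $J\Xi$ grows at most cubically, and the divergences computed below grow at most quadratically. A smooth cutoff and $\mathbb E\operatorname{tr}S<\infty$ justify (12).

The derivatives of $\alpha$ and $w$ in a direction $\Delta\in\mathbb R^{n\times k}$ are
$$\partial\alpha=T\Delta e-TYH\Delta^\top\alpha,\qquad\partial w=N^\top\Delta^\top\alpha+Y^\top T\Delta e .$$
The linear map $\Delta\mapsto F_1\Delta F_2$ has trace $\operatorname{tr}F_1\operatorname{tr}F_2$, and $\Delta\mapsto F_1\Delta^\top F_2$ has trace $\operatorname{tr}(F_1^\top F_2)$. We also have
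$$w^\top e=\nu\|\alpha\|^2,\qquad \nu\operatorname{tr}T=n-k+\operatorname{tr}N,\qquad Ae=N^\top w=\nu Y^\top T\alpha .$$
The four terms of $\partial\alpha\,w^\top+\alpha\,\partial w^\top$ give, in order,
$$\operatorname{div}(\alpha w^\top)=(n-k+\operatorname{tr}N)\|\alpha\|^2+\big(\nu\alpha^\top T\alpha-\|\alpha\|^2\big)+\|\alpha\|^2\operatorname{tr}N+\nu\alpha^\top T\alpha .$$
In the same way, $\operatorname{div}(Yww^\top)=n\|w\|^2+\mathcal E$, where
$$\mathcal E=\|w\|^2\operatorname{tr}N+\nu\|\alpha\|^2\operatorname{tr}A+2\nu\,w^\top Y^\top T\alpha .$$
By (8), $\nu^2\|TY\|^2=\nu^2\|AS^{-1}A\|\le\operatorname{tr}N\cdot\nu\operatorname{tr}A$. So the last term of $\mathcal E$ is at most the sum of the first two in absolute value. This gives both bounds on $\mathcal E$. Since $J\alpha w^\top=\alpha w^\top+Yww^\top$ and $\langle Y,\alpha w^\top\rangle=\|w\|^2$, equation (12) becomes (10).

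For the second field, $\operatorname{div}(JY)=nk+(n+k+1)\operatorname{tr}S$. In the direction $\Delta=JY$ we have $\partial\alpha=(2\nu T-I)J\alpha$. Since $0\preceq\nu T\preceq I$, this gives $|\partial\|\alpha\|^2|\le2(1+\operatorname{tr}S)\|\alpha\|^2$. Now (12) gives (11). ∎

*Proof of Theorem 4.2.* Dropping nonnegative terms in (10) gives $(d-n)\mathbb E\|w\|^2\ge(n-k-1)\mathbb E\|\alpha\|^2$. In the other direction, (10) and (11) give
$$(d-n-2k)\,\mathbb E\|w\|^2\le\Big(n+k+1+\frac{2(nk+2)}{d-n-k-3}\Big)\mathbb E\|\alpha\|^2\le(n+k+1)\frac{d-n-2k}{d-n-4k}\,\mathbb E\|\alpha\|^2 .$$
The last step uses $nk+2\le k(n+k+1)$ and $k+3\le4k$. Average over $\theta$ and apply (9). ∎

### A.4 From eigenvalues to risk

**Lemma A.2.** Along the limit curve, let $\lambda=\lambda_k(K_U)$ and $\nu=\mu^{L-1}$.

1. $u\ge c\,(\lambda+\nu)^{-2}$, with $c>0$ independent of $s$.
2. $\rho\to0$ if and only if $\lambda/\nu\to\infty$.
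3. If $\lambda/\nu\to0$, then $\liminf\rho\ge\sigma^2\lambda_k(\Pi)$. If $\|K_U\|/\nu\to0$, then $\liminf\rho\ge\mathbb E\,\theta^\top\Sigma\theta$.

*Proof.* By (8),
$$(\sigma^2\lambda+\nu\|S^{-1}\|)^{-1}\le\|A\|\le(\sigma^2\lambda)^{-1}.$$
The vector $z$ is bounded, is independent of $Y$, and has a nonsingular second moment. So given $Y$, we have $\|Az\|\ge c\|A\|$ with probability at least $c$. This proves the first claim. The second follows from the same facts, from (9), and from $e=\nu S^{-1}Az$.

For the third, let $f\in U$ be a unit eigenvector of $K_U$ with eigenvalue $\lambda$. Then $|f^\top Kv|\le\sigma\lambda\|S\|/\nu$, which tends to zero. The risk is at least $\sigma^2(f^\top\theta-f^\top Kv)^2$, and $\sigma^2(f^\top\theta)^2\le1$. This gives the first bound. If $\|K_U\|/\nu\to0$, the same estimate gives $P_UKv\to0$, and hence the second bound. ∎

## Appendix B. Proof for two-layer networks

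*Proof of Theorem 5.1.* Here $K_U=M_U$ and $\nu=\mu$. By (1),
$$\mathcal I(s):=\int_0^su=\log\frac{\det M_U(s)}{\det M_U(0)},\qquad\log\mu(s)=\int_0^sq .$$
Rearranging shows that $n-n^*$ has the same sign as $\sigma^2n_--k$.

**Part 1.** Let $\omega=\sigma^2n_->k$ and $s\ge2$. By (7), $\operatorname{tr}M\le Cs$, so $\mathcal I\le C\log s$. Equation (7) also gives $(\operatorname{tr}M)'\le C\sqrt u$, because $\theta\in U$. By Cauchy–Schwarz, $\operatorname{tr}M\le C\sqrt{s\log s}$. Theorem 4.2 now yields
$$\mu\le e^{\mathcal I/\omega}\le(\operatorname{tr}M)^{k/\omega}\le C(s\log s)^{k/(2\omega)} .$$
On the other hand, $\lambda$ and $\mu$ are nondecreasing, so Lemma A.2(1) gives $cs(\lambda+\mu)^{-2}\le\mathcal I$. Hence $\lambda+\mu\ge c\sqrt{s/\log s}$. As $k<\omega$, we get $\lambda/\mu\to\infty$, and so $\rho\to0$.

**Part 2.** Suppose that $\rho\to0$, so that $\lambda/\mu\to\infty$.

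We use a standard fact [23, Theorem 3.2.11]. Given $Z_1$, the matrix $S^{-1}=(Z_1^\top\Omega^{-1}Z_1)^{-1}$ is Wishart with $d-n$ degrees of freedom and scale $(Z_1^\top Z_1)^{-1}$. For a unit vector $f$, it follows that $\mathbb E\,f^\top S^{-1}f$ equals $(d-n)/(n-k-1)$ if $n\ge k+2$, and is infinite otherwise.

Every sequence of times tending to infinity has a subsequence along which $\lambda K_U^{-1}\to A_\infty$, with $\|A_\infty\|=1$. Along it, $\sigma^2\lambda A\to A_\infty$ almost surely, and $\|\sigma^2\lambda A\|\le1$. By dominated convergence and Fatou's lemma,
$$(\sigma^2\lambda)^2\,\mathbb E\|w\|^2\to\mathbb E\|A_\infty z\|^2>0,\qquad\liminf\,(\sigma^2\lambda)^2\,\mathbb E\|\alpha\|^2\ge\mathbb E\big[(A_\infty z)^\top S^{-1}A_\infty z\big].$$
By (9), $\limsup_{s\to\infty}u/q\le\max\{\sigma^2n_-,0\}<k$. So $\det(M_U/\mu)$ is eventually nonincreasing. This contradicts $\lambda/\mu\to\infty$.

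**Part 3.** Let $\omega=\sigma^2n_+<1$. Theorem 4.2 gives $\mathcal I\le\omega\log\mu$. As $M_U\succeq I$, we get $\|M_U\|\le\det M_U\le C\mu^\omega$. If $\mu$ were bounded, then $\lambda$ and $\int_0^\infty u$ would be bounded, contradicting Lemma A.2(1). So $\mu\to\infty$ and $\|M_U\|/\mu\to0$. Apply Lemma A.2(3). ∎

## Appendix C. Proofs for deep linear networks

### C.1 Proof of Theorem 6.1

We use the scaling of Appendix A.1, with $\eta\le\gamma_0^{-L}$, and assume $\varepsilon<1$. Put $b=2(b_0+1)/\varepsilon$, and define
$$\Psi=\operatorname{tr}(P_\perp M)=\|P_\perp W_1\|_F^2,\qquad\Lambda=\operatorname{tr}(M+m_0I)^{2-L}.$$
Constants below may depend on $b$, $\gamma_0$, $L$, $n$ and the distributions. They do not depend on $m_0$ or $\eta$, and $m_0$ is chosen last.

Consider a round that starts with $\Psi\le b$. Eigenvalues never decrease, so $m:=\lambda_k(M)\ge m_0$. By the minimax principle, $\lambda_{k+1}(M)\le b$. Let $P(\tau)$ be the projection onto the top $k$ eigenvectors of $M(\tau)$, and let $\hat U$ be the range of $P(0)$. Set
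$$\kappa=m^{L-1},\qquad\varphi=\|P(0)-P_U\|,\qquad\delta=\varphi+1/\kappa .$$
Since $\Psi\ge m\operatorname{tr}(P_\perp P(0))\ge m\varphi^2$, we have $\delta\le Cm_0^{-1/2}$.

Enlarge $\xi$, as little as possible, so that also $\|Xx\|\ge\|x\|/\xi$ for all $x\in U$ and all $x\in\hat U+\operatorname{span}\theta$. These subspaces have dimension at most $k+1$ and are independent of $X$. As $n\ge k+C_0$, the moments of $\xi$ that we need are bounded, conditionally on the past and on $\theta$.

**Lemma C.1.** There are a constant $C$ and an absolute exponent $p$ with the following property. Call a round good if $C\xi^p\eta\delta\le1$. At the end of a good round,
$$\|M_+-M\|\lesssim\eta\delta,\qquad\|\beta-\vartheta\|\lesssim\sqrt\eta\,\delta, \tag{13}$$
$$\Psi_+-\Psi\le-c\,\xi^{-p}\operatorname{dist}(\vartheta,\hat U)^2+O(\eta\delta/\kappa+\eta\delta^3). \tag{14}$$
In every other round, $\Psi_+-\Psi\lesssim\eta\delta^3$.

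*Proof.* We first work on the maximal time interval on which $\|M(\tau)-M\|\le\xi^{-2}$.

**Coarse bounds.** On this interval, $\lambda_k(M(\tau))\ge m$ and $\lambda_{k+1}(M(\tau))\le b+1$. For large $m_0$, the Davis–Kahan theorem [24] gives
$$\|P(\tau)-P(0)\|\le\tfrac14\|M(\tau)-M\|,\qquad\|\dot P\|\le\|\dot M\| .$$
Hence $\|Xx\|\ge\|x\|/(2\xi)$ on the range of $P(\tau)$.

By (3) and (4), $\|(I-P)\beta\|^2\le(b+1)^{L-1}\|a\|^2\lesssim\eta$. Also $\|X\beta\|\le2\|y\|$. Together these give $\|\beta\|\lesssim\sqrt\eta$.

Let $Q$ be the orthogonal projection in $\mathbb R^n$ onto the range of $XP$. The nonzero singular values of $XP$ are at least $1/(2\xi)$, so $\|\dot Q\|\lesssim\|\dot P\|$. The matrix $\Theta$ commutes with $P$. By (2),
$$\|(I-P)\Theta\|\lesssim1,\qquad\|\dot P\|+\|\dot Q\|\lesssim\sqrt\eta\,\|r\|\lesssim1 .$$

**Fast and slow residuals.** Put $r_1=Qr$ and $r_2=(I-Q)r$. Write $X\Theta X^\top=G_1+G_2$ with $G_1=X\Theta PX^\top$. Then
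$$G_1=QG_1Q\succeq\frac{\kappa}{4\xi^2}Q,\qquad\|G_2\|\lesssim1,\qquad r_2^\top G_2r_2=r_2^\top X\Theta X^\top r_2\ge\xi^{-2}\|r_2\|^2 .$$
Using $(I-Q)\dot Q(I-Q)=0$, we obtain
$$\tfrac12\tfrac d{d\tau}\|r_1\|^2\le-\frac{\kappa}{4\xi^2}\|r_1\|^2+O(\|r_1\|\|r\|), \tag{15}$$
$$\tfrac12\tfrac d{d\tau}\|r_2\|^2=-r_2^\top G_2r_2+O(\|r_1\|\|r_2\|). \tag{16}$$
Divide (15) by $\|r_1\|$, integrate, and use (4). This gives $\int\|r_1\|\lesssim\sqrt\eta/\kappa$.

Next, $r_2(0)=(I-Q)X(I-P(0))\vartheta$ has norm $\lesssim\sqrt\eta\,\varphi$. Treating (16) in the same way gives
$$\sup\|r_2\|+\int\|r_2\|\lesssim\sqrt\eta\,\delta .$$
Thus $\int\|r\|\lesssim\sqrt\eta\,\delta$, and (2) gives $\|M(\tau)-M\|\lesssim\eta\delta$. For suitable $C$ and $p$, in a good round this is at most $\xi^{-2}/2$. The interval is therefore all of $[0,\infty)$.

**The predictor.** The vector $(I-P)\beta$ starts at zero. Its derivative $(I-P)\Theta g-\dot P\beta$ has norm $\lesssim\|r\|$. Also $\|P(\tau)-P_U\|\lesssim\delta$. Hence
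$$\sup_\tau\|P_\perp\beta\|\lesssim\sqrt\eta\,\delta .$$
Let $\zeta=\vartheta-P_U\beta\in U$. Then $X\zeta=r+XP_\perp\beta$, so $\|\zeta\|\lesssim\|r\|+\sqrt\eta\,\delta$. Letting $\tau\to\infty$ completes the proof of (13).

**The change in $\Psi$.** By (2),
$$\tfrac12\dot\Psi=r^\top XP_\perp\beta=r_1^\top XP_\perp\beta-\|r_2\|^2+r_2^\top X\zeta .$$
The first term integrates to $O(\eta\delta/\kappa)$. Since $r_2^\top XP=0$ and $\zeta\in U$, the last term equals $r_2^\top X(P_U-P)\zeta$. It is $O\big(\delta\|r_2\|(\|r\|+\sqrt\eta\,\delta)\big)$, and integrates to $O(\eta\delta^3)$.

For the middle term, integrating (16) over $[0,\infty)$ gives
$$\|r_2(0)\|^2\lesssim\int\|r_2\|^2+\eta\delta/\kappa .$$
Moreover, $\|r_2(0)\|=\min_{x\in\hat U}\|X(\vartheta-x)\|\ge\operatorname{dist}(\vartheta,\hat U)/\xi$. This proves (14).

**Other rounds.** In any round, the speed $\ell$ of the parameter vector satisfies $\ell^2=r^\top X\Theta X^\top r\ge\xi^{-2}\|r\|^2$. So $-\frac d{d\tau}\|r\|=\ell^2/\|r\|\ge\ell/\xi$, and the parameters travel a distance of at most $\xi\|y\|$. Hence $\Psi_+-\Psi\lesssim1$. If the round is not good, then $1<(C\xi^p\eta\delta)^3\lesssim\eta\delta^3$. ∎

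We now compute expected changes given the past. Choose $C_1$ such that $\xi\le C_1$ with probability at least $1/2$, conditionally on the past and on $\theta$. For large $m_0$, all such rounds are good.

**Drift of $\Psi$.** We have
$$\mathbb E\operatorname{dist}(\vartheta,\hat U)^2=\eta\operatorname{tr}\big((I-P(0))\Pi\big)\ge\eta\,\lambda_k(\Pi)\,\varphi^2 .$$
Apply Lemma C.1, and bound the term $\varphi/\kappa$ by Young's inequality. This gives
$$\mathbb E[\Psi_+-\Psi]\le\eta\big(-c_1\varphi^2+C_2\kappa^{-2}+C\delta^3\big). \tag{17}$$

**Drift of $\Lambda$.** The function $D\mapsto\operatorname{tr}(D+m_0I)^{2-L}$ is convex. Its tangent inequality at $D_+=D+aa^\top$, together with (3), gives in every round
$$\Lambda-\Lambda_+\ge(L-2)\,\beta^\top(M_++m_0I)^{1-L}M_+^{1-L}\beta\ge\|(M_++m_0I)^{1-L}\beta\|^2 .$$
If $\xi\le C_1$, then by (13) the last vector is within $C\sqrt\eta\,\delta/m_0$ of $(M+m_0I)^{1-L}\vartheta$.

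Let $f$ be a unit eigenvector of $M$ with eigenvalue $m$. Then $\|(M+m_0I)^{1-L}\vartheta\|\ge2^{1-L}|f^\top\vartheta|/\kappa$, and $\mathbb E(f^\top\vartheta)^2\ge\eta\lambda_k(\Pi)(1-\varphi^2)$. Therefore
$$\mathbb E[\Lambda_+-\Lambda]\le\eta\big(-c_2\kappa^{-2}+C\delta^2/m_0^2\big). \tag{18}$$

**Conclusion.** Let $\mathcal Z=\Psi+\frac{C_2+1}{c_2}\Lambda$. For large $m_0$, (17) and (18) give
$$\mathbb E[\mathcal Z_+-\mathcal Z]\le-c\,\eta\,\delta^2\qquad\text{whenever }\Psi\le b .$$
Since $L\ge3$, we have $0\le\Lambda\le d/m_0$. So $\mathcal Z_0\le b_0+1$ for large $m_0$.

Let $t_*$ be the first $t$ with $\Psi_t>b$, and let $\delta_t$ be the value of $\delta$ after round $t$. The process $\mathcal Z_{t\wedge t_*}$ is a nonnegative supermartingale. The maximal inequality and a sum of the drifts give
$$\Pr[t_*<\infty]\le\frac{b_0+1}{b}=\frac\varepsilon2,\qquad\mathbb E\sum_{t<t_*}\delta_t^2<\infty .$$
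By (13), a good round has risk $\lesssim\delta^2$. By Markov's inequality, a round fails to be good with probability at most $C\delta^2$. So for $t<t_*$,
$$\mathbb E[\bar R_{t+1}\mid\text{past}]\le C\delta_t^2\le C/m_0 .$$
For large $m_0$ this gives $\mathbb E\,\bar R_t\le\varepsilon$ for all $t$. It also shows that $\sum_t\bar R_t<\infty$ almost surely on $\{t_*=\infty\}$. This is equivalent to $\sum_tR_t<\infty$. ∎

### C.2 Proof of Theorem 6.3

Let $\Gamma_U=\sigma^{-2}\operatorname{tr}M_U(s)^{2-L}$ and $\Gamma_\perp=\mu(s)^{2-L}$. Both are positive, and they start at $V$ and $1$. By (1),
$$\Gamma_U'=-(L-2)\,u/\sigma^2,\qquad\Gamma_\perp'=-(L-2)\,q .$$
In particular $\int_0^\infty u<\infty$. By Lemma A.2(1) and monotonicity,
$$\lambda_k(M_U(s))+\mu(s)\to\infty . \tag{19}$$

**Part 1.** By Theorem 4.2, $n_-\Gamma_\perp-\Gamma_U$ is nondecreasing. So $\Gamma_\perp\ge1-V/n_->0$, and $\mu$ is bounded. By (19), $\lambda_k(M_U(s))\to\infty$. Lemma A.2(2) gives $\rho\to0$.

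Now let $n\ge k+C_0$ and fix $\varepsilon>0$. Take $m_0$ from Theorem 6.1 with $\gamma_0=1$ and $b_0=d\sup_s\mu(s)+1$. Choose $s$ with $\lambda_k(M_U(s))\ge m_0+1$. By Theorem 4.1, the body after round $\lfloor s\gamma^L\rfloor$ satisfies the hypotheses of Theorem 6.1 with probability tending to 1. The later tasks are independent of this body. So $\liminf_{\gamma\to\infty}\Pr[\sum_tR_t<\infty]\ge1-\varepsilon$, and $\varepsilon$ was arbitrary.

**Part 2.** By Theorem 4.2, $\Gamma_U-n_+\Gamma_\perp$ is nondecreasing. So $\Gamma_U\ge V-n_+>0$, and $\lambda_k(M_U(s))$ is bounded. By (19), $\mu\to\infty$. Apply Lemma A.2(3). ∎

### C.3 Proof of Theorem 6.4

For $\sigma=1$ we have $n^*=2k+1-k(k+1)/d$, which lies strictly between $2k$ and $2k+1$. So Part 1 follows from Theorem 5.1. If $n\ge2k+1$, then $V=k<n_-$, and Part 2 follows from Theorem 6.3.

It remains to treat $L\ge3$ and $k+2\le n\le2k$. By the argument in Appendix C.2, it suffices to show that $\mu$ is bounded.

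**The order $M_U\succeq\mu I$ is preserved.** We use Nagumo's theorem: a locally Lipschitz field preserves a closed convex set if it lies in the tangent cone at every boundary point. So let $f\in U$ be a unit vector with $M_Uf=\mu f$. We must show that $f^\top M_U'f\ge\mu'$.

Choose an orthonormal eigenbasis of $M$ whose first vector is $f$ and whose second lies in $U^\perp$. By (6), we need $\mathbb Ev_1^2\ge\mathbb Ev_2^2$. Let $F=X^\top G^{-1}X\succeq0$, so that $v=F\theta$. Changing the signs of columns of $X$ leaves $G$ unchanged. This gives
$$\mathbb Ev_i^2=\sum_l\Pi_{ll}\,\mathbb EF_{il}^2 .$$
Swapping the first two columns also leaves $G$ unchanged. So the terms with $l\ge3$ agree for $i=1$ and $i=2$, and $\mathbb EF_{21}^2\le\mathbb EF_{11}F_{22}\le\mathbb EF_{11}^2$. As $\Pi_{22}=0$, the claim follows.

**A better bound on $u/q$.** Work in an eigenbasis of $K_U$. Put $x_j=\nu/\lambda_j(K_U)\le1$ and $V(s)=\Gamma_U/\Gamma_\perp$. Since $L\ge3$,
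$$V(s)=\sum_jx_j^{(L-2)/(L-1)}\le\sum_j\sqrt{x_j}.$$
For $0<x\le1$ and $y\ge0$ we have $\sqrt x\le\frac{2x}{x+y}+y$. Indeed, either $y\ge\sqrt x$ or $x+y\le2\sqrt x$. By (8),
$$\operatorname{tr}N=\operatorname{tr}\big(I+K_U^{1/2}SK_U^{1/2}/\nu\big)^{-1}\ge\sum_j\frac{x_j}{x_j+S_{jj}} .$$
Therefore $2\operatorname{tr}N\ge V(s)-\operatorname{tr}S$ for every $Y$.

In the present range $k\ge2$ and $d\ge8k^2$, so $(nk+2)/(d-n-k-3)\le1/2$. Since $n-k-1\ge1$, Lemma A.1 gives
$$(d-n)\,\mathbb E\|w\|^2\ge\big(V(s)+\tfrac12\big)\,\mathbb E\|\alpha\|^2 .$$
By (9), $u\ge(V(s)+\frac12)\,q$.

**Conclusion.** We obtain
$$V'(s)=\frac{(L-2)\,(V(s)\,q-u)}{\Gamma_\perp}\le-\frac{(L-2)\,q}{2\Gamma_\perp}=\tfrac12(\log\Gamma_\perp)' .$$
Since $V(0)=k$ and $V(s)\ge0$, it follows that $\Gamma_\perp\ge e^{-2k}$. So $\mu$ is bounded. ∎
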